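# Dense Wasserstein Barycenters: A Sharp Bound in the Plane and Examples in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_1,\dots,P_N$ be finitely supported probability measures on $\mathbb R^d$, and put $K=\sum_i(|\operatorname{supp}P_i|-1)$. Anderes, Borgwardt and Miller proved that some Wasserstein barycenter of these measures has at most $K+1$ atoms. We ask how many atoms the other barycenters can have. In the plane we determine the maximum exactly as a function of $K$: it is $\lfloor (K+2)^2/4\rfloor$, and the largest dimension of the polytope of barycenters is $\lfloor K^2/4\rfloor$. In fixed dimension $d$ the maximum has order $K^d$. We do not determine the constant for $d\ge3$.

We also show that large supports persist in general position. For all $d,r\ge2$, a family of $(2r-1)^{d-1}$ measures can have a barycenter with $\Omega_{d,r}(K^d)$ atoms, although any selection of $r$ atoms from each measure has algebraically independent coordinates. In the plane, three uniform measures on an even number $T$ of points, without parallel or perpendicular chords, can have a barycenter with $3T^2/2$ atoms. Two such measures allow at most $4T$.

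## 1 Introduction

Wasserstein barycenters are used to average distributions in statistics, imaging and economics. Following Agueh and Carlier [1], a barycenter of probability measures $P_1,\dots,P_N$ on $\mathbb R^d$ is a minimizer $\bar P$ of

$$
P\longmapsto\sum_{i=1}^N W_2(P,P_i)^2 \tag{1}
$$

among probability measures with finite second moment. Here $W_2$ is the quadratic Wasserstein distance. For absolutely continuous marginals the minimizer is unique [1].

The theory for finitely supported marginals was developed by Anderes, Borgwardt and Miller [3]. In this setting the barycenters form a polytope, and [3] gives two bounds on their supports. *Every* barycenter lives on the set of centroids of tuples of atoms, which may be exponentially large in $N$. *Some* barycenter has at most $K+1$ atoms, where $K=\sum_i(|\operatorname{supp}P_i|-1)$.

Later work has concentrated on the sparse solutions. One of them can be computed in polynomial time in fixed dimension [2], while finding a sparsest one is NP-hard [4]. The densest solutions matter as well. Since mixtures of barycenters are barycenters, the largest support is the set of all locations that an optimal solution can use. It is also the support obtained in the limit of vanishing entropic regularization of the multi-marginal linear program, because that limit lies in the relative interior of the optimal face [5].

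To our knowledge, the best available bound on this support comes from counting cells. Altschuler and Boix-Adserà [2] showed that the relevant tuples correspond to cells in an overlay of $N$ power diagrams. Montúfar, Ren and Zhang [8] found the exact maximum number of cells in such an overlay, and Wärnsäter, Ringh and Karlsson [11] recently used their count in a barycenter algorithm. For $N$ planar measures of equal support size the count is $1+K+\frac{N-1}{2N}K^2$.

In this paper we show that a planar barycenter has at most $1+K+\lfloor K^2/4\rfloor$ atoms, and that this is best possible for every $K$ and every $N\ge2$. The proof does not count cells. It bounds the lengths of monotone sequences of atoms and applies the Erdős–Szekeres theorem.

The simplest extremal examples place the marginals on perpendicular lines. One might therefore hope to improve the sparsity theorem of [3] from "some barycenter" to "every barycenter" for data in general position. We show that no general position hypothesis involving a bounded number of atoms per measure achieves this for all $N$. Such a hypothesis does not even lower the worst-case exponent $d$.

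Section 2 states the results and Section 3 contains the proofs. In Section 4 we evaluate the bounds on two examples and record what remains open.

## 2 Results

Throughout, $P_i$ has finite support $A_i\subset\mathbb R^d$, and

$$
S_i=|A_i|,\qquad K=\sum_{i=1}^N(S_i-1).
$$

A *tuple* is an element $\mathbf x=(x_1,\dots,x_N)$ of $A_1\times\dots\times A_N$. Its centroid is $\bar{\mathbf x}=\frac1N\sum_i x_i$, and $S$ denotes the set of all centroids.

We first record the order of magnitude of the largest support. Parts i) and iii) below extend the familiar non-uniqueness of optimal transport between perpendicular lines. Part ii) is the cell count described above.

**Proposition 1.**

i) *Fix $S_1,\dots,S_N$ and a partition of $\{1,\dots,N\}$ into possibly empty classes $J_1,\dots,J_d$. Put $K_j=\sum_{i\in J_j}(S_i-1)$. There are measures on $\mathbb R^d$ with these support sizes that have a barycenter with $\prod_j(K_j+1)$ atoms.*

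ii) *Every barycenter of measures on $\mathbb R^d$ with support sizes $S_1,\dots,S_N$ satisfies*

$$
|\operatorname{supp}\bar P|\le\sum_{\substack{J\subseteq\{1,\dots,N\}\\|J|\le d}}\ \prod_{i\in J}(S_i-1)\le\sum_{j=0}^d\binom Kj. \tag{2}
$$

iii) *For every $N$ there are $N$ measures on the grid $\prod_{j=1}^d\{0,\dots,L_j-1\}$ that have a barycenter with positive mass at all $\prod_j(N(L_j-1)+1)$ points of its $N$-fold refinement.*

For $K\ge d$, the largest possible support thus has between $(K/d)^d$ and $(eK/d)^d$ points. Part iii) shows that the density estimate for grids in [3, Corollary 1] does not extend to all barycenters.

Our first theorem closes the gap between i) and ii) in the plane, as a function of $K$.

**Theorem 1.** *Let $P_1,\dots,P_N$ be finitely supported probability measures on $\mathbb R^2$. Every barycenter satisfies*

$$
|\operatorname{supp}\bar P|\le\left\lfloor\frac{(K+2)^2}{4}\right\rfloor, \tag{3}
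$$

*and the polytope of barycenters has dimension at most $\lfloor K^2/4\rfloor$. If some of the numbers $S_i-1$ sum to $\lfloor K/2\rfloor$, then both bounds are attained by measures with support sizes $S_1,\dots,S_N$.*

In particular, the bounds are exact for any even number of measures of equal support size, and for any number of two-point measures. The theorem also holds when the terms of (1) carry positive weights $\lambda_i$ with sum one. Indeed, the weighted form of identity (4) below shows that weighted barycenters are the ordinary barycenters of the measures dilated by $N\lambda_i$.

We turn to general position. Call $P_1,\dots,P_N$ *$r$-generic* if, whenever at most $r$ atoms are selected from each measure, the coordinates of all selected atoms together are algebraically independent over $\mathbb Q$. This excludes every rational polynomial coincidence among those atoms. For example, a $2$-generic family has $|S|=\prod_iS_i$. A $4$-generic family in the plane has no three collinear atoms and no four concyclic atoms.

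**Theorem 2.** *Let $d\ge2$ and $r\ge2$.*

i) *An $r$-generic family with $\max_iS_i\le r$ has a unique barycenter, which has at most $K+1$ atoms.*

ii) *Let $N=(2r-1)^{d-1}$. For every $m\ge2$ there is an $r$-generic family of $N$ measures on $\mathbb R^d$, with $m\le S_i\le drm$, that has a barycenter with*

$$
m^d\ge\left(\frac{K}{drN}\right)^d
$$

*atoms.*

Part i) is the expected generic uniqueness and is included for contrast. Part ii) matches the exponent in (2).

The number of measures in Theorem 2 grows with $r$. For a natural geometric form of general position in the plane, we can identify the first $N$ at which quadratic supports occur. A *chord* is a segment joining two distinct atoms of the same measure.

**Theorem 3.** *Let $d=2$.*

i) *If $N=2$ and no chord of $P_1$ is perpendicular to a chord of $P_2$, then every barycenter has at most $2(S_1+S_2)$ atoms.*

ii) *For every even $T\ge2$ there are three measures, each uniform on $T$ points, such that $|S|=T^3$, no two distinct chords are parallel or perpendicular, and some barycenter has $3T^2/2$ atoms.*

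## 3 Proofs

### 3.1 Optimal Couplings and Convex Potentials

The two lemmas in this subsection are versions of known facts [1, 2, 3]. We prove them in the form needed later.

Call a coupling $(X_1,\dots,X_N)$ of the $P_i$ *optimal* if it maximizes $E|\bar X|^2$, where $\bar X=\frac1N\sum_iX_i$. For any square-integrable random vector $Z$ on the same probability space,

$$
\sum_iE|Z-X_i|^2=N\,E|Z-\bar X|^2+\sum_iE|X_i|^2-N\,E|\bar X|^2. \tag{4}
$$

Finding an optimal coupling is a linear program. Its constraint matrix has one row for each atom of each measure and one column for each tuple. Call functions $f_i:A_i\to\mathbb R$ *feasible* if

$$
|x_1+\dots+x_N|^2\le\sum_if_i(x_i)\quad\text{for all tuples }\mathbf x. \tag{5}
$$

Write $\Gamma$ for the set of tuples with equality in (5).

**Lemma 1.**

i) *The barycenters are exactly the laws of $\bar X$ under optimal couplings.*

ii) *If $(f_i)$ is feasible and some coupling is concentrated on $\Gamma$, then the optimal couplings are exactly those concentrated on $\Gamma$.*

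iii) *There are functions as in ii) for which the columns indexed by $\Gamma$ have rank $K+1$.*

*Proof.* i) Put $v=\sum_iE|X_i|^2-N\max E|\bar X|^2$. Given $P$, glue optimal plans from $P$ to the $P_i$ along a common $Z\sim P$. By (4), the value of (1) is at least $v$. Equality forces $Z=\bar X$ almost surely, with $(X_i)$ optimal. Conversely, taking $Z=\bar X$ for an optimal coupling shows that the law of $\bar X$ has value at most $v$.

ii) Take expectations in (5). The right side has the same expectation under every coupling.

iii) If $\sum_ig_i(x_i)=0$ for all tuples, then the $g_i$ are constants with sum zero. Hence the constraint matrix has rank $\sum_iS_i-(N-1)=K+1$. Delete $N-1$ redundant rows and take an optimal basis of the program $\max E|\sum_iX_i|^2$. Its dual solution, extended by zero on the deleted rows, satisfies (5). Equality holds on the $K+1$ independent basic columns, and these carry an optimal coupling. ∎

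Given feasible $(f_i)$, define convex piecewise affine functions

$$
\psi_i(z)=\max_{x\in A_i}\left(\langle z,x\rangle-\frac{f_i(x)}{2N}\right),\qquad \psi=\frac1N\sum_i\psi_i, \tag{6}
$$

and put $Y=\{\bar{\mathbf x}:\mathbf x\in\Gamma\}$. If $(f_i)$ is chosen as in Lemma 1 iii), then every barycenter is supported in $Y$.

**Lemma 2.** *We have $\psi(z)\le|z|^2/2$ for all $z$, with equality on $Y$. If $\mathbf x\in\Gamma$ and $y=\bar{\mathbf x}$, then near $y$ each $\psi_i$ is affine with gradient $x_i$. In particular, $\nabla\psi=y$ near $y$, and the centroid map $\Gamma\to Y$ is a bijection.*

*Proof.* The value $\psi(z)$ is the maximum, over tuples $\mathbf x'$, of the left side of

$$
\langle z,\bar{\mathbf x}'\rangle-\frac1{2N^2}\sum_if_i(x_i')\ \le\ \frac{|z|^2}2-\frac{|z-\bar{\mathbf x}'|^2}2 .
$$

This inequality restates (5), so it is an equality for $\mathbf x'\in\Gamma$. The first assertion follows. It also follows that $\mathbf x$ attains the maximum at $z=y$, and that every maximizing tuple there has centroid $y$.

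If an atom $x_i'\ne x_i$ also attained the maximum in $\psi_i(y)$, then replacing $x_i$ by $x_i'$ would give a maximizing tuple with a different centroid. So $x_i$ is the unique maximizer at $y$, and hence in a neighborhood of $y$. ∎

*Proof of Proposition 1.* We begin with ii). The result of Montúfar, Ren and Zhang [8, Theorem 3.6 of the arXiv version] is as follows. If $\psi_i$ is a maximum of $S_i$ affine functions on $\mathbb R^d$, then $(\psi_1,\dots,\psi_N)$ has at most $\sum_{|J|\le d}\prod_{i\in J}(S_i-1)$ linear regions. By Lemma 2, distinct points of $Y$ lie in distinct regions. This proves the first inequality in (2). For the second, split a $K$-element set into blocks of sizes $S_i-1$. The middle expression in (2) counts the subsets of size at most $d$ that meet each block at most once.

For i) and iii), recall the rearrangement inequality: among couplings of two real random variables, the expected product is largest when both are nondecreasing functions of a common variable. Expand $E|\sum_iX_i|^2$ coordinate by coordinate. We see that a coupling is optimal if, for each $j$, the $j$-th coordinates of $X_1,\dots,X_N$ are nondecreasing functions of one variable $U_j$.

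For i), let $U_j$ be uniform on $\{0,\dots,K_j\}$. Partition $\{1,\dots,K_j\}$ into sets $C_i$, $i\in J_j$, with $|C_i|=S_i-1$. With $e_j$ the $j$-th unit vector, let $P_i$ be the law of

$$
X_i=|\{c\in C_i:c\le U_j\}|\;e_j\qquad(i\in J_j). \tag{7}
$$

Then $P_i$ has $S_i$ atoms and $N\bar X=(U_1,\dots,U_d)$. The coupling is optimal whatever the joint law of the $U_j$. Taking them independent proves i).

For iii), let the $U_j$ be independent and uniform on $\{0,\dots,N(L_j-1)\}$. Let the $j$-th coordinate of $X_i$ be $\lfloor(U_j+i-1)/N\rfloor$, which lies in $\{0,\dots,L_j-1\}$. Again the coupling is optimal and $N\bar X=(U_1,\dots,U_d)$. ∎

### 3.2 Monotone Paths and the Planar Bound

Let $\varphi$ be a maximum of finitely many affine functions on $\mathbb R^2$. Its two-dimensional domains of linearity are convex polygons, which we call *cells*. Together with their *edges* and *vertices* they form a polyhedral subdivision of the plane. An edge may be a segment, a ray or a line.

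Call an edge *rising* if its slope is positive and *falling* if its slope is negative. A *rising path* is a sequence of rising edges in which each edge begins at the right endpoint of the previous one. It is the graph of a strictly increasing function on an interval. *Falling paths* are defined in the same way.

**Lemma 3.** *Let $\varphi$ be a maximum of $s$ affine functions on $\mathbb R^2$, with no horizontal or vertical edge. Then its edges can be partitioned into at most $s-1$ paths, each of which is rising or falling.*

*Proof.* Each edge at a vertex $v$ leaves $v$ into one of the four open quadrants. Every cell at $v$ has an angle less than $\pi$ there, so two adjacent quadrants cannot both be free of edges. Hence two opposite quadrants both contain an edge. These two edges lie on opposite sides of the vertical line through $v$, and they are both rising or both falling. Link one such pair at every vertex.

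Let $n_0,n_1,n_2$ be the numbers of vertices, edges and cells. The first coordinate increases along linked edges, so the links create no cycle. They therefore join the edges into $n_1-n_0$ rising or falling paths. Euler's formula for a polyhedral subdivision of the whole plane is $n_0-n_1+n_2=1$. The number of paths is thus $n_2-1\le s-1$. ∎

Now let $d=2$, choose $(f_i)$ as in Lemma 1 iii), and define $\psi_i$, $\psi$ and $Y$ as above. Rotate the axes so that neither axis is parallel to an edge of any $\psi_i$ or to a segment joining two points of $Y$.

Call a pair $y,y'\in Y$ with $y_1<y_1'$ *increasing* if $y_2<y_2'$, and *decreasing* otherwise. Let $R(y,y')$ be the open axis-parallel rectangle with opposite corners $y$ and $y'$.

**Lemma 4.** *If $y,y'$ is an increasing pair, then $R(y,y')$ meets a falling edge of some $\psi_i$. If it is a decreasing pair, then $R(y,y')$ meets a rising edge of some $\psi_i$.*

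*Proof.* A reflection reduces the second statement to the first. So let $y,y'$ be increasing, and let $p=(y_1,y_2')$ and $p'=(y_1',y_2)$ be the other corners of $R=R(y,y')$. By Lemma 2,

$$
\psi(y)+\psi(y')-\psi(p)-\psi(p')\ \ge\ \tfrac12\left(|y|^2+|y'|^2-|p|^2-|p'|^2\right)=0. \tag{8}
$$

Suppose that every edge meeting $R$ is rising. When an edge of $\psi_i$ with slope $\mu$ is crossed upward, $\nabla\psi_i$ jumps by a positive multiple of $(-\mu,1)$. So $\partial_1\psi_i$ strictly decreases across a rising edge.

For all but finitely many $t\in(y_1,y_1')$, the segment $\{t\}\times[y_2,y_2']$ contains no vertex and has its endpoints on no edge. Summing the jumps along it gives

$$
\partial_1\psi(t,y_2')-\partial_1\psi(t,y_2)\le0, \tag{9}
$$

with strict inequality if the segment meets an edge.

Some edge does meet $R$. Otherwise $\psi$ would be affine on $R$, whereas its gradient is $y$ near $y$ and $y'$ near $y'$. This edge is not vertical, so (9) is strict for a set of $t$ of positive measure. Integrating (9) over $t$ shows that the left side of (8) is negative, a contradiction. ∎

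*Proof of Theorem 1.* Apply Lemma 3 to each $\psi_i$. In total we obtain $K_+$ rising paths and $K_-$ falling paths, with

$$
K_++K_-\le K.
$$

Let $y^0,\dots,y^m$ be points of $Y$, ordered by first coordinate, whose consecutive pairs are increasing. By Lemma 4, each of the $m$ rectangles $R(y^{k-1},y^k)$ meets a falling path. Every point of a later rectangle lies strictly above and to the right of every point of an earlier one. Hence no falling path meets two of the rectangles, and $m\le K_-$. In the same way, a decreasing sequence in $Y$ has at most $K_+$ steps.

We conclude by the Erdős–Szekeres theorem [6], using Seidenberg's labeling [10]. Label $y\in Y$ with two numbers: the greatest number of steps in an increasing sequence ending at $y$, and the greatest number of steps in a decreasing one. If $y_1<y_1'$, then one of the two numbers is strictly larger at $y'$ than at $y$. The labels are therefore distinct, and

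$$
|Y|\le(K_-+1)(K_++1)\le\left\lfloor\frac{(K+2)^2}4\right\rfloor .
$$

This proves (3).

The optimal couplings are the nonnegative solutions of a linear system of rank $K+1$ in $|\Gamma|=|Y|$ variables. They form a polytope of dimension at most $|Y|-K-1\le\lfloor K^2/4\rfloor$. The polytope of barycenters is a linear image of it.

For sharpness, use (7) with $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. Independent $U_1,U_2$ give equality in (3). Moreover, distinct joint laws of $(U_1,U_2)$ with uniform marginals give distinct barycenters. These laws form a transportation polytope of dimension $K_1K_2=\lfloor K^2/4\rfloor$. ∎

### 3.3 Generic Measures and Ridge Polynomials

*Proof of Theorem 2 i).* Choose $(f_i)$ as in Lemma 1 iii). It suffices to show that the columns indexed by $\Gamma$ are linearly independent.

Suppose they are not. Then there is a nonzero $\nu:\Gamma\to\mathbb Q$ whose $N$ marginals all vanish. Choose one with minimal support, and let $\nu_{ij}$ be its marginal on $A_i\times A_j$. Summing the equalities in (5) against $\nu$ gives

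$$
\sum_{i<j}\ \sum_{a\in A_i,\ b\in A_j}\nu_{ij}(a,b)\,\langle a,b\rangle=0 .
$$

The coordinates of all atoms are algebraically independent, so every $\nu_{ij}$ vanishes.

The support of $\nu$ contains two distinct tuples. Say they differ in position $i$, and let $a$ be the $i$-th entry of one of them. Restrict $\nu$ to the tuples with $x_i=a$. The restriction is nonzero and has smaller support. Its $i$-th marginal vanishes because that of $\nu$ does, and its other marginals vanish because the $\nu_{ij}$ do. This contradicts minimality. ∎

For part ii) we start with measures on straight lines and bend the lines into generic polynomial curves. With enough directions available, a small change of the dual solution preserves all the equalities we need.

*Proof of Theorem 2 ii).* Put $D=r-1$, and index the measures by

$$
B=\{1\}\times\{-D,\dots,D\}^{d-1}\subset\mathbb Z^d .
$$

This set has $N$ elements and spans $\mathbb R^d$.

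*Step 1: ridge polynomials.* Every polynomial $p$ of degree at most $2D$ on $\mathbb R^d$ can be written as

$$
p(u)=\sum_{b\in B}p_b(\langle b,u\rangle) \tag{10}
$$

with univariate polynomials $p_b$ of degree at most $2D$. This is a standard fact on ridge functions [9], and we recall the argument.

Let $k\le2D$, and let $\lambda$ be a linear functional on the forms of degree $k$ that annihilates $\langle b,\cdot\rangle^k$ for all $b\in B$. The form

$$
w\longmapsto\lambda(\langle w,\cdot\rangle^k)=\sum_{|\beta|=k}\binom k\beta\lambda(u^\beta)\,w^\beta
$$

vanishes on $B$. Setting $w_1=1$ gives a polynomial of degree at most $2D$ that vanishes on a grid with $2D+1$ values in each variable. It is therefore zero, and so is $\lambda$. This proves (10). Fix a choice of $(p_b)$ that depends linearly on $p$.

*Step 2: the straight configuration.* Let $M=(\sum_bbb^{\mathsf T})^{-1/2}$ and

$$
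V=\{(\langle b,u\rangle)_{b\in B}:u\in\mathbb R^d\}\subset\mathbb R^B .
$$

The matrix with rows $(Mb)^{\mathsf T}$ has orthonormal columns, and they span $V$. Hence, for $t\in\mathbb R^B$,

$$
\Big|\sum_bt_bMb\Big|^2\le\sum_bt_b^2,\qquad\text{with equality exactly when }t\in V. \tag{11}
$$

*Step 3: bending.* Let $\gamma_b(t)=tMb+\eta_b(t)$, where each $\eta_b:\mathbb R\to\mathbb R^d$ is a polynomial of degree at most $D$. Apply (10) to

$$
p(u)=\Big|\sum_b\gamma_b(\langle b,u\rangle)\Big|^2-\sum_b\langle b,u\rangle^2,
$$

and define

$$
\Delta(t)=\sum_b\big(t_b^2+p_b(t_b)\big)-\Big|\sum_b\gamma_b(t_b)\Big|^2 .
$$

By construction, $\Delta$ vanishes on $V$ for every $\eta$, and it depends continuously on the coefficients of $\eta$. For $\eta=0$, (11) gives $p=0$ and $\Delta>0$ outside $V$.

Let $I_b=\{\langle b,u\rangle:u\in\{0,\dots,m-1\}^d\}$. This is a set of integers with

$$
m\le|I_b|\le\|b\|_1(m-1)+1\le drm.
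$$

The set $\prod_bI_b$ is finite. So for all sufficiently small $\eta$, we have $\Delta\ge0$ on $\prod_bI_b$, and each $\gamma_b$ is injective on $I_b$. Among these $\eta$, choose one for which all scalar coefficients of the $\gamma_b$ are algebraically independent. Such choices are dense.

*Step 4: the measures.* Let $U$ be uniform on $\{0,\dots,m-1\}^d$, and let $P_b$ be the law of $X_b=\gamma_b(\langle b,U\rangle)$. Define

$$
f_b(\gamma_b(t))=t^2+p_b(t)\qquad(t\in I_b).
$$

These functions are feasible because $\Delta\ge0$. The coupling $(X_b)$ is concentrated on $\Gamma$ because $\Delta$ vanishes on $V$. By Lemma 1 it is optimal. It charges $m^d$ distinct tuples, since $B$ spans $\mathbb R^d$ and each $\gamma_b$ is injective on $I_b$. By Lemma 2, the resulting barycenter has $m^d$ atoms. Also $K\le Ndrm$.

It remains to check genericity. The values of $\gamma_b$ at $r$ distinct integers are obtained from its $r$ coefficient vectors by an invertible rational Vandermonde matrix. For any choice of $r$ integers for each $b$, the coordinates of all these values are therefore algebraically independent. So the family is $r$-generic. ∎

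### 3.4 Two and Three Measures in the Plane

*Proof of Theorem 3 i).* Choose $(f_1,f_2)$ as in Lemma 1 iii), and choose orthonormal axes parallel to no chord. Call $a$ and $b$ *partners* if $(a,b)\in\Gamma$.

Suppose $(a,b),(a',b),(a,b')\in\Gamma$ with $a'\ne a$ and $b'\ne b$. By (5),

$$
|a'+b'|^2\le f_1(a')+f_2(b')=|a'+b|^2+|a+b'|^2-|a+b|^2 .
$$

Expanding, and using that the two chords are not perpendicular, we get

$$
\langle a'-a,\,b'-b\rangle<0. \tag{12}
$$

Suppose that $b$ has partners both to the left and to the right of $a$, and that $a$ has partners both above and below $b$. Then a positive combination of two vectors $a'-a$ has first coordinate zero, and a positive combination of two vectors $b'-b$ has second coordinate zero. These combinations have inner product zero, contradicting (12).

So for each $(a,b)\in\Gamma$, either $a$ is the leftmost or rightmost partner of $b$, or $b$ is the highest or lowest partner of $a$. Hence $|\Gamma|\le2S_2+2S_1$. ∎

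The next construction is suggested by the classical theorem of Brianchon and Poncelet that a rectangular hyperbola contains the orthocenter of every inscribed triangle. Differences of consecutive atoms will lie on a multiple of the hyperbola $t\mapsto(1+t,1+1/t)$. Three points of this hyperbola with $t_1t_2t_3=1$ have equal pairwise inner products. The proof itself is a direct calculation.

*Proof of Theorem 3 ii).* Let $h=(T-1)/2$ and $I=\{\pm\frac12,\pm\frac32,\dots,\pm h\}$. Choose algebraically independent reals $(q,\alpha_1,\alpha_2)$ close to $(1,-2,-\frac12)$, where the required closeness depends on $T$. Put

$$
\alpha_3=\frac1{\alpha_1\alpha_2},\qquad\sigma=q-q^{-1},\qquad c=\frac{q+q^{-1}}2 .
$$

For $l=1,2,3$, let $P_l$ be uniform on the points

$$
a_l(i)=\big(\sigma i+\alpha_lq^{2i},\ \sigma i-\alpha_l^{-1}q^{-2i}\big),\qquad i\in I. \tag{13}
$$

*Step 1: general position.* The first coordinate of $\sum_la_l(i_l)$ is a Laurent polynomial in $\alpha_1,\alpha_2$ over $\mathbb Q(q)$. The monomials $\alpha_1,\alpha_2,\alpha_3$ have coefficients $q^{2i_1},q^{2i_2},q^{2i_3}$. So the sum determines $(i_1,i_2,i_3)$. Thus each measure has $T$ atoms and $|S|=T^3$.

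The chord of $P_l$ with indices $i\ne i'$ has direction $(\rho+\alpha_lp,\ \rho+\alpha_l^{-1}p^*)$, where

$$
\rho=\sigma(i-i'),\qquad p=q^{2i}-q^{2i'},\qquad p^*=q^{-2i'}-q^{-2i}
$$

are nonzero elements of $\mathbb Q(q)$. Take a different chord, of $P_k$, with data $\tilde\rho,\tilde p,\tilde p^*$. Any two of $\alpha_1,\alpha_2,\alpha_3$ are algebraically independent over $\mathbb Q(q)$. It therefore suffices to find one nonzero coefficient in the inner product of the two directions, and one in their determinant.

- In the inner product, the monomial $\alpha_l\alpha_k$ has coefficient $p\tilde p\ne0$.
- If $l\ne k$, the monomial $\alpha_l\alpha_k^{-1}$ has coefficient $p\tilde p^*\ne0$ in the determinant.
- If $l=k$, the monomial $\alpha_l$ has coefficient $p\tilde\rho-\tilde p\rho$ in the determinant. This is nonzero because $\rho/\tilde\rho$ is rational, while $p$ and $\tilde p$ involve different pairs of powers of $q$.

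*Step 2: a dual solution.* Fix $(i_1,i_2,i_3)\in I^3$ and write

$$
s=i_1+i_2+i_3,\qquad\tau_l=\alpha_lq^{2i_l},\qquad u=\sum_l\tau_l,\qquad v=\sum_l\tau_l^{-1}.
$$

The sum of the three atoms is $(\sigma s+u,\ \sigma s-v)$. Since $\tau_1\tau_2\tau_3=q^{2s}$, we have

$$
u^2=\sum_l\tau_l^2+2q^{2s}v,\qquad v^2=\sum_l\tau_l^{-2}+2q^{-2s}u .
$$

Consequently

$$
\Big|\sum_la_l(i_l)\Big|^2=\sum_l\Big(\tau_l^2+\tau_l^{-2}+2c(\tau_l+\tau_l^{-1})+\frac{\sigma^2}6\Big)+2G(s), \tag{14}
$$

where, with $u$ and $v$ held fixed,

$$
G(t)=\sigma^2\big(t^2-\tfrac14\big)+u\,g(-t)+v\,g(t),\qquad g(t)=q^{2t}-\sigma t-c .
$$

We have $g(\pm\frac12)=0$, and hence $G(\pm\frac12)=0$. Moreover,

$$
\frac{G''(t)}{\sigma^2}=2+\Big(\frac{2\log q}{\sigma}\Big)^2\big(uq^{-2t}+vq^{2t}\big).
$$

As $(q,\alpha_1,\alpha_2)\to(1,-2,-\frac12)$, both $u$ and $v$ tend to $-\frac32$, and $2\log q/\sigma\to1$. The right side therefore tends to $-1$, uniformly over $I^3$ and $|t|\le3h$.

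For parameters close enough to the limit, $G$ is thus strictly concave on $[-3h,3h]$ for every triple. Since $s\in\frac12+\mathbb Z$, it follows that $G(s)\le0$, with equality exactly when $s=\pm\frac12$.

The $l$-th summand in (14) depends only on $i_l$. These summands therefore define feasible functions $f_l$, and $\Gamma$ corresponds to the triples with

$$
i_1+i_2+i_3=\pm\tfrac12 .
$$

*Step 3: a coupling with uniform marginals.* Give each triple in $\Gamma$ the positive weight $\max_l|i_l|$. This is a discrete analogue of the hexagonal density of Gross and Wagner [7].

Fix $i_1$ and put $k=|i_1|$. For $n\in\{k,k+1,\dots,h\}$, the number of triples in $\Gamma$ with this first index and with $|i_2|,|i_3|\le n$ is

$$
\big(2n+1-(k-\tfrac12)\big)+\big(2n+1-(k+\tfrac12)\big)=4n+2-2k. \tag{15}
$$

So $2k+2$ triples with this first index have weight $k$, and four have weight $n$ for each $n>k$. Their total weight is

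$$
2k(k+1)+\sum_{n=k+1}^h4n=2h(h+1),
$$

which does not depend on $i_1$. By symmetry the same holds for $i_2$ and $i_3$.

After normalization, we have a coupling of $P_1,P_2,P_3$ whose support is all of $\Gamma$. By Lemmas 1 and 2, it gives a barycenter with $|\Gamma|$ atoms. Taking $n=h$ in (15) gives

$$
|\Gamma|=\sum_{i\in I}(2T-2|i|)=\frac{3T^2}2 .
$$

∎

## 4 Computations

The calculations in this section can be checked by hand. The California example of [3] has $N=8$ planar measures on nine cities, so $K\le64$. The bounds compare as follows.

| Bound | Applies to | Atoms |
|---|---|---:|
| Centroid set for the nine cities [3] | every barycenter | 12870 |
| Cell count (2) | every barycenter | 1857 |
| Theorem 1 | every barycenter | 1089 |
| Sparsity theorem [3] | some barycenter | 65 |

The value $1089=33^2$ cannot be lowered using only the support sizes. Construction (7), with four nine-point measures on each axis, attains it and has a $1024$-dimensional polytope of barycenters.

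Equality in (3) does not require perpendicular chords. Let $P_l$ be uniform on $\{\pm v_l\}$, where

$$
v_1=(-2,1),\qquad v_2=(1,-2),\qquad v_3=(4,4).
$$

All three pairwise inner products equal $-4$. For signs $\varepsilon_l=\pm1$ we get

$$
\Big|\sum_l\varepsilon_lv_l\Big|^2=54-4\Big(\sum_l\varepsilon_l\Big)^2 .
$$

The uniform law on the six nonconstant sign patterns is therefore an optimal coupling. Its barycenter has the atoms $\pm\frac13(5,5)$, $\pm\frac13(1,7)$ and $\pm\frac13(7,1)$. Here $K=3$, and the bound (3) equals $6$.

Two questions remain open. First, for an odd number $N\ge3$ of planar measures with $T\ge3$ atoms each, Proposition 1 and Theorem 1 leave a gap of $\lfloor(T-1)^2/4\rfloor$ atoms. Second, we do not know whether the bound $(1+K/d)^d$, which Theorem 1 establishes for $d=2$, holds for $d\ge3$.
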